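# State-Aligned Coded Caching for Broadcast Channels with More Receivers than Files

Claude

*Autonomous unpublished manuscript*

**Abstract.** A library of $D$ files is delivered to $K$ cache-aided receivers over a broadcast channel whose states are i.i.d. across receivers and blocks and are known to all terminals during delivery. A scheme is proposed that aligns interference across states and whose rate does not depend on $K$. When $K\to\infty$ after the blocklength, it attains the exact rate–memory tradeoff of on–off channels under uncoded placement, and the exact capacity of layered deterministic channels without caches. On Rayleigh channels with fixed power $P$ and no caches, the sum capacity is $\log(1+P\ln D)+o(1)$ as $D\to\infty$, uniformly in $K\ge D$. Multiuser diversity thus survives when each file is requested by arbitrarily many receivers.

## I. Introduction

Coded caching [1] serves many receivers with one transmission, which on a fading channel raises the question of whom to serve in each state. Saeedi Bidokhti, Wigger, Yener, and El Gamal [2] proposed *state-adaptive coded caching*, which serves the strongest receivers of each block at their individual rates. Other opportunistic schemes appear in [3], [4], and [5] treats state information at the receivers only. The scheme of [2] handles all demands as if they were distinct, so without caches its rate vanishes as $K$ grows. On a noiseless link, by contrast, at most $D$ files ever need to be sent, and the best use of repeated demands under uncoded placement is known [6].

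It is not clear that opportunism and repeated demands can be exploited together. If a file is requested by a large group, nearly the same fraction of that group is strong in every block, and no block is better than another for sending the file. This limits multicast scheduling of the kind studied in [8], [9]. Little is known about general codes: [10] notes that the problem over parallel degraded channels is open even for two groups, one of which is a single receiver.

In this work we show that the two gains can be combined, for states that are i.i.d. across receivers. Suppose that each receiver caches a fraction $\gamma$ of the library and is connected with probability $p\ge\gamma$ through a channel of capacity $c$. We prove that, under uncoded placement, the largest file rate $R$ in the limit $K\to\infty$ satisfies

$$
\frac cR=(1-\gamma)+(1-\gamma)^2+\dots+(1-\gamma)^{D-1}+\frac{(1-\gamma)^D}{p}. \tag{1}
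$$

For $p=1$ this is the noiseless result of [6]. A transmitter that protects the scheme of [6] with an erasure code divides every term by $p$. In (1), only the last term is divided by $p$. The rate (1) is achievable for every $K$, and for $K\ge D$ no placement, coded or not, improves it by more than a factor $3.01$.

Without caches, the problem is multigroup multicast and our converses apply to all codes. For this case we find the many-receiver capacity of layered deterministic channels. We also find the many-receiver sum capacity of Gaussian fading channels to within a gap logarithmic in the sum rate. For Rayleigh fading with uncoded placement, we obtain the many-receiver tradeoff asymptotically as the noiseless load grows.

The scheme, which we call *state-aligned coded caching*, matches blocks in which one group changes its state while all other groups keep theirs. It draws on blind and ergodic interference alignment [11], [12], on coding across alternating topologies [13], and on Slepian–Wolf coding for broadcast [14]. The converse combines the sequential decoding bound of [6], [15] with multiway submodularity, which was used for broadcast problems in [16], [17].

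## II. Problem Definition

We use the two-phase model of [2]. There are $D$ independent files $W_1,\dots,W_D$ of $nR$ uniform bits each. Before the demands and the states are known, receiver $k\in\mathcal K=\{1,\dots,K\}$ stores a function $V_k$ of the files, of at most $n\mathsf M$ bits. The placement is *uncoded* if each $V_k$ consists of a fixed set $\mathcal V_k$ of file bits.

Receiver $k$ then demands file $d_k$, and all terminals learn the demands. Delivery takes $n=BT_s$ channel uses, where $B,T_s\to\infty$. The state $S_{k,i}$ of receiver $k$ at time $i$ is constant over each block of length $T_s$, and is i.i.d. across blocks and receivers. All terminals learn all states at the start of each block. A pair $(\mathsf M,R)$ is achievable if the error probability vanishes for every demand vector.

For $\gamma\in[0,1)$, let $R_K(\gamma)$ be the supremum of the rates achievable with $\mathsf M=\gamma DR$. Let $R^{\mathrm u}_K(\gamma)$ be the same supremum under uncoded placement. The two coincide at $\gamma=0$. The blocklength always tends to infinity before $K$ does, and $\log$ is to base 2.

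A *layered channel* has outputs $Y^{(1)},\dots,Y^{(q)}$ that are conditionally independent given the input $X$. A receiver in state $j\in\{0,\dots,q\}$ observes the first $j$ of them. Let $p_j=\mathbb P[S_{k,i}\ge j]>0$. We consider three cases.

* **On–off channel.** Here $q=1$, $p=p_1$, and $X\to Y^{(1)}$ is any discrete memoryless channel, of capacity $c=c_1>0$.
* **Layered deterministic channel** [18]. The input consists of $q$ strings of $c_1,\dots,c_q$ bits, and $Y^{(j)}$ is the $j$th string.
* **Gaussian channel.** Receiver $k$ observes $h_kX+N_k$, with unit complex Gaussian noise and expected average input power at most $P$. If $|h_k|^2$ takes values in $0=\theta_0<\theta_1<\dots<\theta_q$, this is equivalent to the layered channel $Y^{(j)}=\sqrt{\theta_j-\theta_{j-1}}\,X+N^{(j)}$, and we set $c_j=\log\frac{1+\theta_jP}{1+\theta_{j-1}P}$. General fading laws are treated in Section VI.

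Define

$$
L_s(\gamma)=\sum_{a=1}^{s}(1-\gamma)^a,\qquad
\tau(p,\gamma)=\frac{1-\gamma+(p-\gamma)^+L_{D-1}(\gamma)}{p}. \tag{2}
$$

Since $\gamma L_{D-1}(\gamma)=(1-\gamma)-(1-\gamma)^D$, the function $\tau$ equals the right side of (1) when $\gamma\le p$.

## III. State-Aligned Coded Caching

We begin with an example. Let $D=2$, $p=1/2$, and $\gamma=0$, and let a connected receiver get one noiseless bit per channel use. Write the state as $(s_1,s_2)$, where $s_d$ is the on–off vector of the receivers that demand file $d$. Complementing $s_1$, $s_2$, or both gives four equally likely states. We index them by $(i,j)\in\{0,1\}^2$, where $i=1$ if $s_1$ is complemented and $j=1$ if $s_2$ is. Each receiver of file 1 is on in exactly one row, and each receiver of file 2 in exactly one column.

Take four bits $A_{ij}$ of file 1 and four bits $B_{ij}$ of file 2. In state $(i,j)$, send

$$
A_{ij},\qquad B_{ij},\qquad A_{1-i,j}\oplus B_{i,1-j}.
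$$

Either row reveals all four $A$ bits, and either column reveals all four $B$ bits. The rate is $4/12=1/3$ for groups of any size, whereas time sharing gives $1/4$.

To describe the general scheme, let $\mathcal N(p,c)$ be the network that has, for each $\mathcal S\subseteq\mathcal K$, a noiseless link of capacity $c\,p^{|\mathcal S|}(1-p)^{K-|\mathcal S|}$ to the receivers in $\mathcal S$. The on–off channel simulates this network. The transmitter prepares one capacity-achieving codeword for each $\mathcal S$ and sends its next piece whenever $\mathcal S$ is the set of connected receivers. By the law of large numbers, all codewords are completed with high probability at an arbitrarily small loss in rate.

Assume first that $\gamma=t/N$ and $p=r/N$, with integers $1\le t\le r\le N$ and $t<N$. Let $\mu$ be a multiple of $\binom rt\binom Nt^{D-1}$, and put $\mu'=\mu(N-t)$. Let $\mathbb F$ be a large field of characteristic 2, and let $\mathcal C$ be an $[N,t]$ MDS code over $\mathbb F$. We describe a code for files of $\mu tN^K$ symbols. Longer files are handled by repeated use.

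*Placement Phase:* Split each file into subfiles of $\mu t$ symbols, labeled by $\omega\in\mathbb Z_N^K$. Receiver $k$ stores the subfiles with $\omega_k\in\{0,\dots,t-1\}$. This is a deterministic form of the decentralized placement of [19]. With each label we also associate the link

$$
\mathcal S(\omega)=\{k:\omega_k\in\{0,\dots,r-1\}\}.
$$

*Delivery Phase:* Assume that all $D$ files are demanded. Otherwise, replace $D$ by the number of demanded files, which only lowers the load (3) below.

Partition the labels into the cosets of the subgroup $\{(z_{d_1},\dots,z_{d_K}):z\in\mathbb Z_N^D\}$. Each coset is treated separately. A coset is a grid with points $z\in\mathbb Z_N^D$, whose labels are $\omega_k=\sigma_k+z_{d_k}$ for a fixed $\sigma$. A *$d$-line* is a set of $N$ grid points that differ only in $z_d$.

Consider a receiver $k$ that demands file $d$. Whether it caches a point, and whether it hears that point's link, depend only on $z_d$. It caches the points with $z_d$ in a set $\mathcal A_k$ of size $t$. It hears the slab $\Lambda_k=\{z:z_d\in\mathcal H_k\}$, where $\mathcal H_k\supseteq\mathcal A_k$ has size $r$.

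The transmitter proceeds in three steps.

1. Divide each subfile into $\mu$ rounds of $t$ symbols. In each round, a $d$-line holds $tN$ symbols of file $d$. Compute $t(N-t)$ MDS parities of these symbols, so that any $t(N-t)$ missing symbols can be recovered. Split the parities into $N-t$ vectors of length $t$, and encode each with $\mathcal C$ along the line. Over all rounds and lines, this gives an array $U_d(z)\in\mathbb F^{\mu'}$.
2. Form $U(z)=\sum_{d=1}^DU_d(z)$.
3. Send $E_zU(z)$ over the link of point $z$. Here $E_z$ is a $\kappa\mu'\times\mu'$ matrix, chosen below, and

$$
\kappa=1-\frac{r-t}{r}\Big(\frac{N-t}{N}\Big)^{D-1}. \tag{3}
$$

**Lemma 1.** If $\mathbb F$ is large enough, the matrices $E_z$ can be chosen so that every receiver $k$ recovers $U(z)$ for all $z\in\Lambda_k$.

*Proof.* Fix a receiver $k$ with demand $d$. For $e\ne d$, let $H^{(e)}$ be an $(N-t)\times N$ parity-check matrix of $\mathcal C$. Let $H^{(d)}$ be an $(r-t)\times r$ parity-check matrix of $\mathcal C$ restricted to $\mathcal H_k$, which is again an MDS code. The matrix $H_k=H^{(1)}\otimes\dots\otimes H^{(D)}$ acts on scalar arrays on $\Lambda_k$. Its factor $H^{(e)}$ annihilates every $e$-line of every component of $U_e$. Hence each of the $\mu'$ components of $U$, restricted to $\Lambda_k$, lies in $\ker H_k$.

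Call $J=J_1\times\dots\times J_D\subseteq\Lambda_k$ a *box* if $|J_d|=r-t$ and $|J_e|=N-t$ for $e\ne d$. By the MDS property, the columns of $H_k$ indexed by a box form a tensor product of invertible matrices. An element of $\ker H_k$ is therefore determined by its values outside any box. (If $r=t$, the boxes are empty and this is trivial.)

Assign a box to each of the $\mu'$ components, using all boxes equally often. Every point of $\Lambda_k$ then lies outside the assigned box for exactly $\kappa\mu'$ components. If $E_z$ selects these components, the map $U\mapsto(E_zU(z))_{z\in\Lambda_k}$ is injective on $(\ker H_k)^{\mu'}$.

This choice depends on $k$, but it shows that some maximal minor of the map is a nonzero polynomial in the entries of the matrices $E_z$. The product of these $K$ polynomials is nonzero and has degree at most $K\mu'N^D$. Over a field with more elements than this, it is nonzero at some point, and that point serves all receivers. ∎

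Decoding is completed with the cache. For $e\ne d$, the coordinate $z_d$ is constant on each $e$-line. Receiver $k$ thus stores every $e$-line with $z_d\in\mathcal A_k$ in full, and can compute $U_e$ on it. Subtracting these terms from $U$ gives $U_d$ at $t$ points of every $d$-line. The receiver decodes $\mathcal C$ and obtains the parities of step 1. It lacks exactly $t(N-t)$ file symbols per line and round, so it recovers file $d$.

*Performance Analysis:* A fraction $p^{|\mathcal S|}(1-p)^{K-|\mathcal S|}$ of the labels uses link $\mathcal S$, so the links are loaded in proportion to their capacities. The number of transmitted symbols per file symbol is

$$
\frac{\kappa\mu'}{\mu t}
=\frac{1-\gamma}{\gamma}\Big[1-\Big(1-\frac\gamma p\Big)(1-\gamma)^{D-1}\Big]
=L_{D-1}(\gamma)+\frac{(1-\gamma)^D}{p}=\tau(p,\gamma).
$$

The remaining parameter values reduce to this case.

* For real $0<\gamma\le p$, use nearby rationals $\gamma'\le\gamma$ and $p'\le p$ with $0<\gamma'\le p'$. The network $\mathcal N(p,c)$ simulates $\mathcal N(p',c)$: split each link among the subsets of its receivers, as if each receiver were kept with probability $p'/p$.
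* For $\gamma>p$, store a fraction $\frac{\gamma-p}{1-p}$ of each file everywhere, and apply the scheme with cached fraction $p$ to the rest. The load is $(1-\gamma)/p=\tau(p,\gamma)$.
* For $\gamma=0$, use a small $\gamma'>0$ and first send the cache contents to the receivers one at a time. This takes a fraction $KD\gamma'R/(pc)$ of the time, which vanishes with $\gamma'$.

Finally, layer $j$ of a deterministic channel simulates $\mathcal N(p_j,c_j)$, and different layers can carry different parts of the files. This proves the following theorem.

**Theorem 1.** For all $K$, $D$, $p\in(0,1]$, and $\gamma\in[0,1)$, every rate below $c/\tau(p,\gamma)$ is achievable with uncoded placement on $\mathcal N(p,c)$ and on the on–off channel. On the layered deterministic channel, $R_K^{\mathrm u}(\gamma)\ge\sum_jc_j/\tau(p_j,\gamma)$.

**Remark 1.** The scheme codes across blocks and waits for the $2^K$ connection patterns to occur with their typical frequencies. The number of blocks it uses is therefore exponential in $K$ when $p<1$.

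## IV. Optimality for Many Receivers

### A. Two Converse Bounds

Fix a sequence of codes with vanishing error probability. We write $\epsilon_n$ for terms that vanish as $n\to\infty$, uniformly over the demands. Let $W$ be the whole library, $\mathcal W_d$ the set of bits of file $d$, and $W_{\mathcal B}$ the bits in a set $\mathcal B$. The first bound is the known one for distinct demands [6], [7], [15].

**Lemma 2.** Let receivers $k_1,\dots,k_s$ demand distinct files $e_1,\dots,e_s$. Suppose that each of their outputs can be simulated from an observation $Z$ and the states $S^n$. Then, for any placement and any $\mathcal B$,

$$
I(W;Z\mid W_{\mathcal B},S^n)\ge\sum_{a=1}^sH(W_{e_a}\mid W_{\mathcal B},V_{k_1},\dots,V_{k_a},W_{e_1},\dots,W_{e_{a-1}})-n\epsilon_n. \tag{4}
$$

*Proof.* Apply the chain rule along $V_{k_1},W_{e_1},V_{k_2},W_{e_2},\dots$. Drop the cache terms and apply Fano's inequality to the file terms. ∎

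The second bound concerns receivers with the *same* demand. It says that they cannot all avoid the interference caused by the other files.

Consider a layered channel and a fixed demand vector. The error probability of a receiver depends only on its marginal channel. We may therefore generate the outputs $Y_i^{(j)}$ once and let each receiver observe those allowed by its state. For a fixed state sequence and a set $\mathcal T$ of pairs $(i,j)$, define

$$
f(\mathcal T,\mathcal B)=I(W;Y_{\mathcal T}\mid W_{\mathcal B}),\qquad
\xi_{ij}=I\big(X_i;Y_i^{(j)}\mid Y_i^{(1)},\dots,Y_i^{(j-1)}\big).
$$

Both are functions of the state sequence. They have the following properties.

**(a)** The function $f$ is nondecreasing in $\mathcal T$. Adding one bit to $\mathcal B$ lowers it by an amount in $[0,1]$.

**(b)** Call $\mathcal T$ *closed* if $(i,j)\in\mathcal T$ implies $(i,j')\in\mathcal T$ for all $j'<j$. For closed $\mathcal T\subseteq\mathcal T'$, memorylessness gives

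$$
f(\mathcal T',\mathcal B)\le f(\mathcal T,\mathcal B)+\sum_{(i,j)\in\mathcal T'\setminus\mathcal T}\xi_{ij}.
$$

**(c)** The function $f$ is jointly submodular in $(\mathcal T,\mathcal B)$. Indeed, $f(\mathcal T,\mathcal B)+|\mathcal B|=I(W;Y_{\mathcal T},W_{\mathcal B})$, and the outputs and file bits are conditionally independent given $W$. For any $g$ pairs of sets, multiway submodularity [17, Eq. (9)] then gives

$$
\frac1g\sum_{k=1}^gf(\mathcal T_k,\mathcal B_k)\ge\int_0^1f(\mathcal T(u),\mathcal B(u))\,du. \tag{5}
$$

Here $\mathcal T(u)$ contains the elements that belong to at least $ug$ of the sets $\mathcal T_k$, and $\mathcal B(u)$ is defined likewise.

**(d)** For each of our three channels there is a constant $\Gamma$, independent of $K$ and $n$, such that

$$
\frac1n\sum_i\mathbb E\,\xi_{ij}\le c_j,\qquad \frac1n\sum_i\mathbb E\,\xi_{ij}^2\le\Gamma^2 .
$$

In the two discrete cases, $\xi_{ij}\le c_j$. In the Gaussian case, let $P_i=\mathbb E[|X_i|^2\mid S^n]$. Linear estimation and the Gaussian entropy bound give

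$$
\xi_{ij}\le\log\frac{1+\theta_jP_i}{1+\theta_{j-1}P_i}. \tag{6}
$$

The right side is concave and increasing in $P_i$, and is at most $2\sqrt{\theta_qP_i}$.

Let $F_j(\mathcal B)=\frac1n\mathbb E\,f(\{1,\dots,n\}\times\{1,\dots,j\},\mathcal B)$, so that $F_0=0$. Let $j(u)$ be the number of layers with $p_j\ge u$.

**Lemma 3.** Let the placement be uncoded, and let $\mathcal G$ be a set of $g$ receivers that demand file $d$. Let $\mathcal B(u)$ consist of $\mathcal W_d$ and the bits cached by at least $ug$ members of $\mathcal G$. For every $m\in\{0,\dots,q\}$,

$$
\frac1{ng}\sum_{k\in\mathcal G}|\mathcal W_d\setminus\mathcal V_k|+\int_0^1F_{\max\{m,j(u)\}}(\mathcal B(u))\,du
\le F_m(\emptyset)+\sum_{j>m}p_jc_j+\frac{q\Gamma}{2\sqrt g}+\epsilon_n. \tag{7}
$$

*Proof.* Give every receiver the first $m$ layers, so that receiver $k$ observes $\mathcal T_k=\{(i,j):j\le\max\{m,S_{k,i}\}\}$. By Fano's inequality,

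$$
|\mathcal W_d\setminus\mathcal V_k|-n\epsilon_n\le\mathbb E\big[f(\mathcal T_k,\mathcal V_k)-f(\mathcal T_k,\mathcal V_k\cup\mathcal W_d)\big]. \tag{8}
$$

Let $\hat p_{ij}$ be the fraction of $\mathcal G$ with $S_{k,i}\ge j$. By (a) and (b), the average over $k$ of the first term on the right is at most

$$
nF_m(\emptyset)+\mathbb E\sum_i\sum_{j>m}\hat p_{ij}\xi_{ij}.
$$

Apply (5) to the subtracted term. The resulting set is $\mathcal T(u)=\{(i,j):j\le m\text{ or }\hat p_{ij}\ge u\}$, which is closed. By (a) and (b), replacing $\hat p_{ij}$ by $p_j$ in this set raises $f$ by at most the sum of $\xi_{ij}$ over the pairs with $j>m$ and $\hat p_{ij}<u\le p_j$. The average of the subtracted term is therefore at least

$$
n\int_0^1F_{\max\{m,j(u)\}}(\mathcal B(u))\,du-\mathbb E\sum_i\sum_{j>m}(p_j-\hat p_{ij})^+\xi_{ij}.
$$

Now $\hat p_{ij}+(p_j-\hat p_{ij})^+\le p_j+|\hat p_{ij}-p_j|$ and $\mathbb E(\hat p_{ij}-p_j)^2\le1/(4g)$. Property (d) and the Cauchy–Schwarz inequality give (7). ∎

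### B. On–Off Channels

Let the placement be uncoded, and let $\gamma_w$ be the fraction of all receivers that cache bit $w$. The average of $\gamma_w$ over the $nRD$ bits is at most $\gamma$. Comparing sampling with and without replacement shows that, for $a\le D$ distinct receivers chosen uniformly,

$$
\mathbb P[\text{none of them caches }w]\ge(1-\gamma_w)^a-D^2/K. \tag{9}
$$

Put $g=\lfloor K/D\rfloor$ and choose disjoint groups $\mathcal G_1,\dots,\mathcal G_D$ of size $g$ uniformly at random. Group $\mathcal G_d$ demands file $d$, and any remaining receivers demand file 1. Choose $d$ uniformly as well. Lemma 3 with $m=0$ gives

$$
\frac1{ng}\sum_{k\in\mathcal G_d}|\mathcal W_d\setminus\mathcal V_k|+\int_0^pF_1(\mathcal B(u))\,du\le pc+\frac c{2\sqrt g}+\epsilon_n. \tag{10}
$$

We average (10) over these choices. The first term has mean $\frac1{nD}\sum_w(1-\gamma_w)$.

In the integral, replace $\mathcal B(u)$ by $\mathcal B^*(u)=\mathcal W_d\cup\{w:\gamma_w\ge u\}$. Let $\hat\gamma_w$ be the fraction of $\mathcal G_d$ that caches $w$. It has mean $\gamma_w$ and variance at most $1/(4g)$. By (a), the replacement raises the integral by at most $\frac1n\sum_w(\hat\gamma_w-\gamma_w)^+$, whose mean is at most $RD/(2\sqrt g)$.

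Next, order the other $D-1$ files uniformly at random and pick one receiver uniformly from each of their groups. Apply Lemma 2 with $Z=(Y_1^{(1)},\dots,Y_n^{(1)})$ and $\mathcal B=\mathcal B^*(u)$. The $a$th term of (4) counts the bits of file $e_a$ that have $\gamma_w<u$ and lie in none of the first $a$ caches. The index $e_a$ is uniform on $\{1,\dots,D\}$. Given the order of the files, the chosen receivers are uniform and distinct. By (9), the mean of $F_1(\mathcal B^*(u))$ is at least

$$
\frac1{nD}\sum_{w:\gamma_w<u}L_{D-1}(\gamma_w)-\frac{RD^3}K-\epsilon_n.
$$

Integrating over $u\in(0,p)$ produces the factor $(p-\gamma_w)^+$. Thus (10) yields

$$
\frac1{nD}\sum_wp\,\tau(p,\gamma_w)\le pc+\frac{c+RD}{2\sqrt g}+\frac{RD^3}K+\epsilon_n.
$$

The functions $(p-\gamma)^+$ and $L_{D-1}(\gamma)$ are nonnegative, nonincreasing, and convex on $[0,1]$. Hence so are their product and $\tau(p,\cdot)$. Jensen's inequality and $n\to\infty$ give

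$$
R\,p\,\tau(p,\gamma)\le pc+\frac{c+RD}{2\sqrt{\lfloor K/D\rfloor}}+\frac{RD^3}K. \tag{11}
$$

As $K\to\infty$, this matches Theorem 1.

For arbitrary placements we use a result of Yu, Maddah-Ali, and Avestimehr [7, Lemmas 1 and 3 and Sec. IV-A]. It states that if $K\ge D$, then the sum in (4) with $s=D$ and $\mathcal B=\emptyset$, averaged over the orders of the receivers and of the files, is at least $nR\,L_D(\gamma)/2.00884$. Lemma 2 therefore gives $RL_D(\gamma)\le2.00884\,c$. Moreover, some file has $H(W_d\mid V_1)\ge(1-\gamma)nR$, so $(1-\gamma)R\le pc$. Since $\tau(p,\gamma)\le L_D(\gamma)+(1-\gamma)/p$, we get $R\,\tau(p,\gamma)\le3.01\,c$. We have proved the following theorem.

**Theorem 2.** On the on–off channel, for all $D$, $p\in(0,1]$, and $\gamma\in[0,1)$,

$$
\lim_{K\to\infty}R_K^{\mathrm u}(\gamma)=\frac c{\tau(p,\gamma)}.
$$

With arbitrary placement, $c/\tau(p,\gamma)\le R_K(\gamma)\le3.01\,c/\tau(p,\gamma)$ for every $K\ge D$.

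### C. Layered Channels Without Caches

Let $\gamma=0$, and let each file be demanded by a group of $g=\lfloor K/D\rfloor$ receivers. Then $\mathcal B(u)=\mathcal W_d$ in Lemma 3. The files are independent, so $\sum_dI(W_d;Z)\le I(W;Z)$ for every $Z$, and therefore

$$
\frac1D\sum_dF_j(\mathcal W_d)\ge\frac{D-1}DF_j(\emptyset).
$$

Put $x_j=F_j(\emptyset)-F_{j-1}(\emptyset)$. Then

$$
\int_0^1F_{\max\{m,j(u)\}}(\emptyset)\,du=\sum_{j\le m}x_j+\sum_{j>m}p_jx_j .
$$

Averaging (7) over $d$ gives, for each $m$,

$$
R\le\frac1D\sum_{j\le m}x_j+\sum_{j>m}p_j\Big(c_j-\frac{D-1}Dx_j\Big)+\frac{q\Gamma}{2\sqrt g}+\epsilon_n. \tag{12}
$$

Choose $m$ at random with

$$
\mathbb P[m\ge j]=\frac{(D-1)p_j}{1+(D-1)p_j},\qquad j=1,\dots,q.
$$

This is possible because $p_j$ is nonincreasing in $j$. In the average of (12), the coefficient of every $x_j$ is zero. For each of our three layered channels we obtain

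$$
R_K(0)\le\sum_{j=1}^q\frac{p_jc_j}{1+(D-1)p_j}+\frac{q\Gamma}{2\sqrt{\lfloor K/D\rfloor}}. \tag{13}
$$

Since $\tau(p,0)=D-1+1/p$, Theorem 1 attains the sum in the deterministic case.

**Theorem 3.** On the layered deterministic channel without caches,

$$
\lim_{K\to\infty}R_K(0)=\sum_{j=1}^q\frac{p_jc_j}{1+(D-1)p_j},
$$

and this limit is a lower bound on $R_K(0)$ for every $K$.

## V. Comparison to Baseline Schemes

We compare with three baselines on the on–off channel as $K\to\infty$. Table I summarizes the results.

### A. State-Adaptive Coded Caching

With parameter $t$, the scheme of [2] achieves $\frac c{K-t}\,\mathbb E\min\{|\mathcal S|,t+1\}$, where $\mathcal S$ is the set of connected receivers. If $t/K\to\gamma$, this tends to $c\min\{p,\gamma\}/(1-\gamma)$. By Theorem 2, this limit is optimal under uncoded placement when $\gamma\ge p$. It is strictly suboptimal for every finite library when $\gamma<p$.

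### B. State-Blind Coded Caching

The transmitter can ignore the state and multicast the delivery message of [6] at the ergodic capacity $pc$. This achieves $pc/L_D(\gamma)$.

### C. Multicast Scheduling

Let $\gamma=0$, and let each block carry a function of one file, chosen according to the state. Take $D$ equal groups, and let $\hat p_d$ be the connected fraction of group $d$. A receiver learns about its file only in the blocks that carry that file and in which it is connected. Averaging Fano's inequality over each group and summing over the groups gives $DR\le c\,\mathbb E\max_d\hat p_d$, which tends to $pc$. State alignment is better by a factor of at least $D/(1+(D-1)p)$, which is unbounded.

**Table I.** Normalized delivery time $c/R$ as $K\to\infty$.

| Scheme | General parameters | $p=1/D$, $\gamma=0$ |
|---|---|---|
| State-aligned | $\tau(p,\gamma)$ | $2D-1$ |
| State-adaptive | $(1-\gamma)/\min\{p,\gamma\}$ | $\infty$ |
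| State-blind | $L_D(\gamma)/p$ | $D^2$ |
| Multicast scheduling ($\gamma=0$) | at least $D/p$ | at least $D^2$ |

## VI. Gaussian Fading Channels

We now allow any fading law with $\mathbb E\log(1+|h|^2P)<\infty$. Two observations are used in both subsections.

First, fix a superposition code with finitely many layers, in which layer $j$ has rate $c'_j$ and is decodable when $|h|^2\ge\theta'_j$. Classify the blocks by the thresholds that each receiver exceeds, and use one codeword per class, as in Section III. This simulates the networks $\mathcal N(\mathbb P[|h|^2\ge\theta_j'],c_j')$ in parallel.

Second, an output with gain $|h|^2>\theta>0$ is equivalent to an observation with gain $\theta$ together with an *excess observation* with gain $|h|^2-\theta$ and independent noise. By (6), given the former, the excess observation carries at most $\log(|h|^2/\theta)$ bits at any input power. Its average contribution per receiver and channel use is thus at most

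$$
\delta(\theta)=\mathbb E\big[\big(\log(|h|^2/\theta)\big)^+\big]. \tag{14}
$$

### A. Arbitrary Fading Without Caches

Define

$$
\psi(p)=\frac{Dp}{1+(D-1)p},\qquad
\Sigma=\int_0^\infty\psi\big(\mathbb P[\log(1+|h|^2P)>x]\big)\,dx.
$$

The function $\psi$ is increasing and at most $\min\{1,Dp\}$, so $\Sigma$ is finite.

If the gain takes finitely many values, (13) reads $\limsup_KDR_K(0)\le\Sigma$. For a general law, round $\log(1+|h|^2P)$ up to a multiple of $\epsilon$, and clip the gain at a large grid value $\theta$. Since $\psi\le1$, this raises $\Sigma$ by at most $\epsilon$. Rounding up only helps the receivers, and the excess observation removed by clipping adds at most $n\delta(\theta)$ to the right side of (8). Hence $\limsup_KDR_K(0)\le\Sigma+\epsilon+D\delta(\theta)$. We then let $\theta\to\infty$ and $\epsilon\to0$.

For achievability, fix $\lambda\ge1$ and superpose Gaussian layers with powers $P2^{-j}$, $j=1,2,\dots$, truncated after arbitrarily many layers. A receiver with $|h|^2P\ge\lambda2^j$ can successively decode layers $1,\dots,j$, each at rate

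$$
\log\Big(1+\frac\lambda{1+\lambda}\Big)\ge1-\frac1\lambda.
$$

Let $p_j'=\mathbb P[|h|^2P\ge\lambda2^j]$. Theorem 1 gives $DR_K(0)\ge(1-1/\lambda)\sum_j\psi(p_j')$. For $x\ge j+\log(\lambda+\frac12)$, the integrand of $\Sigma$ is at most $\psi(p_j')$. It follows that

$$
\Sigma\le\log(2\lambda+1)+\sum_{j\ge1}\psi(p_j').
$$

The choice $\lambda=\Sigma+1$ gives the following theorem.

**Theorem 4.** On the Gaussian channel without caches, for every fading law with $\mathbb E\log(1+|h|^2P)<\infty$,

$$
DR_K(0)\ge\Sigma-\log(4\Sigma+6)\quad\text{for all }K,\qquad\limsup_{K\to\infty}DR_K(0)\le\Sigma.
$$

### B. Rayleigh Fading With Caches

Let $|h|^2$ be exponential with mean one, and fix $P$. Write $L=L_D(\gamma)$ for the noiseless load. Assume that $L$ is large and put $\theta=\ln L$. Note that

$$
\gamma L=(1-\gamma)\big(1-(1-\gamma)^D\big)\le1. \tag{15}
$$

For achievability, use a single layer with threshold $\theta-\ln\theta$. It simulates $\mathcal N(p,c)$ with $p=\theta/L$ and $c=\log(1+P(\theta-\ln\theta))$. Since $\tau(p,\gamma)\le L+1/p=L(1+1/\theta)$, Theorem 1 gives, for every $K$,

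$$
L\,R_K^{\mathrm u}(\gamma)\ge\frac{\log(1+P(\theta-\ln\theta))}{1+1/\theta}. \tag{16}
$$

For the converse, let $s=\min\{D,\lceil2L\ln\theta\rceil\}$. We first show that

$$
L_s(\gamma)\ge(1-1/\theta)L. \tag{17}
$$

This is clear if $s=D$. Otherwise $D>4L$. This forces $\gamma D\ge1$, because $\gamma D<1$ would give $L\ge D(1-1/D)^D\ge D/4$. By (15), $\gamma L\ge(1-1/L)(1-1/e)\ge1/2$, and so $\gamma s\ge\ln\theta$. Since $L\le(1-\gamma)/\gamma$, we obtain $L_s(\gamma)\ge L(1-e^{-\gamma s})$, which proves (17).

Now let $s$ distinct receivers, chosen uniformly, demand $s$ distinct files, chosen uniformly. Let $Z$ consist of one common observation with gain $\theta$ and the excess observations of these receivers. Each of their outputs can be simulated from $Z$ and the states. By (14),

$$
\frac1nI(W;Z\mid S^n)\le\log(1+\theta P)+s\,\delta(\theta),\qquad
\delta(\theta)\le\frac{\log e}\theta\,\mathbb E(|h|^2-\theta)^+=\frac{\log e}{\theta L}.
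$$

Apply Lemma 2 with $\mathcal B=\emptyset$, then (9), and then Jensen's inequality to the convex nonincreasing function $L_s$. This gives

$$
R_K^{\mathrm u}(\gamma)\Big(L_s(\gamma)-\frac{D^3}K\Big)\le\log(1+\theta P)+\frac{s\log e}{\theta L}. \tag{18}
$$

When $\gamma=0$, the term $D^3/K$ is absent, because (9) is not needed. The last term of (18) is $O(\ln\theta/\theta)$. Combining (16), (17), and (18) gives our final result.

**Theorem 5.** Consider Rayleigh fading with fixed power $P>0$, and let $L=L_D(\gamma)$ be sufficiently large. There is a function $\eta(L)=O(\ln\ln L/\ln L)$, depending only on $L$ and $P$, such that

$$
\inf_K\,L\,R_K^{\mathrm u}(\gamma)\ge\log(1+P\ln L)-\eta(L),\qquad
\limsup_{K\to\infty}\,L\,R_K^{\mathrm u}(\gamma)\le\log(1+P\ln L)+\eta(L).
$$

Without caches, $|DR_K(0)-\log(1+P\ln D)|\le\eta(D)$ for all large $D$ and every $K\ge D$.

**Remark 2.** Without caches, $D$ arbitrarily large groups thus obtain, up to $o(1)$ bits, the same sum rate as $D$ individual receivers. State-blind delivery has the constant $\mathbb E\log(1+|h|^2P)$ in place of $\log(1+P\ln L)$.

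**Remark 3.** We have not determined the exact tradeoff for finite $K$, for coded placement, or for several layers with caches. The Gaussian results are approximations, with the gaps stated in Theorems 4 and 5.
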